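\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Optimal lower confidence boundaries for a changing heavy-tailed mean, and the price of an unknown moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower confidence sequence (CS) bounds a running average of conditional means from below at all times simultaneously. For non-negative observations with bounded mean, Mineiro (2022) obtained a boundary of order $v^{1/q}(\log v)^{1-1/q}$, where $v$ is an empirical variation of order $q\in(1,2]$, and adapted to an unknown $q$ with a loss in the exponent. We remove the bound on the mean and the loss in the exponent, and we determine the attainable boundaries exactly, by integral tests. With the optimal leading constant, $\log v$ can be replaced by $\log\log v+\theta\log\log\log v$ for all $q$ at once if and only if $\theta>3/2$. For a known $q$ the condition is $\theta>1+\gamma_q$, where $\gamma_q$ is explicit and, when $q<2$, strictly below the classical Kolmogorov--Erd\H{o}s exponent $1/2$. The adaptive boundary has a finite-sample bound with explicit constants. It remains optimal when computed from the $O((\log\log t)^2)$ largest residuals and one sum of squares, if the means are bounded.
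\end{abstract}

\section{Introduction}

Experiments that are monitored continuously need error guarantees that hold uniformly over time. In off-policy evaluation the observations are non-negative, their variance may be infinite, and their conditional mean may drift. A natural output is then a lower CS for the running average conditional mean, obtained by subtracting a data-dependent boundary from the sum of the observations.

Mineiro \cite{mineiro} constructed such a boundary and bounded it by $O(v^{1/q}(\log v)^{1-1/q})$, where $v$ sums roughly the $q$-th powers of the prediction residuals. That paper leaves three gaps. The rate exceeds the iterated logarithm rate. Adaptation to an unknown $q$ replaces it by a grid point $\tilde q\le q$, which generally costs a power of the sample size. Finally, for the recommended computable version, the doubly-discrete robust mixture (DDRM), only coverage is proved. We close these gaps and find the best possible guarantee in terms of the same $v$.

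\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, gives two necessary and sufficient conditions for a boundary to be attainable: one when $q$ is known, and one when a single boundary must serve a range of $q$. The conditions differ for every $q<2$, so adaptation is free at first order and has a positive, exactly determined price at the next order. Theorems~\ref{thm:adapt} and~\ref{thm:known} give the finite-sample boundaries, with no bound on the mean. Theorem~\ref{thm:lower} gives the matching lower bounds. Theorem~\ref{thm:sketch} preserves the adaptive guarantee with a very small summary of the data.

\section{Related Work}

The closest work is \cite{mineiro}, from which we take the setting, the variation process, the constant $x_q$ and the basic supermartingale. That supermartingale refines the empirical Bernstein process of Howard et al.\ \cite{howard}. Chugg and Ramdas \cite{chugg} give closed-form boundaries for a changing mean of bounded observations. The heavy-tailed bounds of Wang and Ramdas \cite{wang} and Ryu et al.\ \cite{ryu} concern a fixed mean.

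De la Pe\~na, Klass and Lai \cite[Lemma 3.9 and Section 4]{dkl} study supermartingales with increments bounded below, normalized by a sum of $q$-th powers. They use the best constant in $\exp(x-cx^q)\le1+x$ and obtain iterated logarithm boundaries from the mixtures of Robbins and Siegmund \cite{rs}. The first-order upper bound for a fixed $q$ is therefore essentially theirs, and our Theorem~\ref{thm:adapt} is a quantitative application of the same method. The principal new results here are the smaller boundary of Theorem~\ref{thm:known} and the two converses in Theorem~\ref{thm:lower}.

For $q=2$ our integral is that of the Kolmogorov--Erd\H{o}s test \cite{erdos}. Sasai, Miyabe and Takemura \cite{smt} prove this test for martingales normalized by their quadratic variation, under a growth restriction on the increments. Balsubramani \cite{bals} discusses its relation to the normalizability of a mixing distribution. Shao \cite{shao} proves iterated logarithm laws for i.i.d.\ sums normalized by $q$-th powers. We know of no earlier test with the exponent $\gamma_q$.

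Several of our tools are standard: a special function of sufficient statistics, as in Burkholder's method \cite{frs}; a union bound over epochs \cite{howard}; and lower bounds from repeated trials with a stopped martingale, as in \cite{smt}. Separating the largest terms from a quadratic remainder is familiar from Montgomery-Smith \cite{ms}.

\section{Derivations}

Let $X_t\ge0$ be adapted, with $\mu_t\doteq\E_{t-1}[X_t]<\infty$ almost surely, and let $\hat X_t\in[0,1]$ be predictable. Write
\[
Z_t\doteq X_t-\hat X_t\ge-1,\qquad S_t\doteq\sum_{i\le t}(X_i-\mu_i),\qquad g(x)\doteq x-\log(1+x).
\]
Fix $\alpha\in(0,1)$. A \emph{boundary} is a sequence of measurable functions $\mathcal B_t$ of $(X_{\le t},\hat X_{\le t})$. It is \emph{valid} if $\Pr(\exists t:S_t>\mathcal B_t)\le\alpha$ for every such pair of processes. In that case $t^{-1}(\sum_{i\le t}X_i-\mathcal B_t)$ is a lower CS for $t^{-1}\sum_{i\le t}\mu_i$.

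\begin{definition}[$q$-variation]
For $q\in(1,2)$, let $x_q$ be the unique positive solution of $x^2=q(1+x)g(x)$, and put
\[
\rho_q(y)\doteq\begin{cases}y^2&y\le x_q,\\ x_q^{2-q}y^q&y>x_q,\end{cases}
\qquad V_{q,t}\doteq\sum_{i\le t}\rho_q(Z_i).
\]
For $q=2$, take $x_2\doteq0$ and $\rho_2(y)\doteq y^2$.
\end{definition}

Thus $V_{q,t}$ is the quantity $v$ of \cite[Theorem 2]{mineiro}. Throughout, $p\doteq q/(q-1)$ and
\[
\kappa_q\doteq\frac1{q(1+x_q)},\qquad
b_q(v,L)\doteq\Big(\frac{v}{1+x_q}\Big)^{1/q}(pL)^{1/p},\qquad
\gamma_q\doteq\frac1{2(q-1)(1+x_q)}.
\]
A \emph{level function} is a continuous nondecreasing $\phi:[1,\infty)\to[1,\infty)$. Define
\[
I_\beta(\phi)\doteq\int_1^\infty\phi(v)^\beta e^{-\phi(v)}\,\frac{dv}v .
\]

\begin{definition}[Attainability]
A level function $\phi$ is attainable on $Q\subseteq(1,2]$ if there is a single valid boundary with the following property. For each $q\in Q$ there is $v_0(q)\ge1$ such that
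\begin{equation}\label{eq:attain}
\mathcal B_t\le b_q\big(V_{q,t},\phi(V_{q,t})\big)
\end{equation}
for all $t$ and all data with $V_{q,t}>v_0(q)$.
\end{definition}

\subsection{Statistical Considerations}

\begin{theorem}[Exact $q$-asymptotics]\label{thm:main}
Let $\phi$ be a level function.
\begin{enumerate}
\item[(i)] For $q\in(1,2]$, $\phi$ is attainable on $\{q\}$ if and only if $I_{\gamma_q}(\phi)<\infty$.
\item[(ii)] For any $Q\subseteq(1,2]$ of positive Lebesgue measure, including $Q=(1,2]$, $\phi$ is attainable on $Q$ if and only if $I_{1/2}(\phi)<\infty$.
\end{enumerate}
Both conditions remain necessary if validity is required only for processes with $\mu_t\le1$. Moreover $\gamma_2=1/2$, and $\gamma_q<1/2$ for $q<2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

If $\phi(v)=\log\log v+\theta\log\log\log v$ for large $v$, then $I_\beta(\phi)<\infty$ exactly when $\theta>1+\beta$. This gives the thresholds in the abstract. The theorem also excludes $(1-\eta)\log\log v$ for $\eta\in(0,1)$, so the leading constant of $b_q$ is optimal.

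\paragraph{Unknown Moment}
Let $G_t(\lambda)\doteq\sum_{i\le t}g(\lambda Z_i)$. For $\lambda\in[0,1)$, the process $\exp(\lambda S_t-G_t(\lambda))$ is the non-negative supermartingale of \cite{mineiro}. Its one-step ratio has conditional mean $e^{-\lambda\nu}(1+\lambda\nu)\le1$, where $\nu=\mu_t-\hat X_t$, and this needs no upper bound on $\mu_t$. We mix over $\lambda=1/r$ with a weight that does not involve $q$:
\begin{equation}\label{eq:mix}
\mathcal M_t\doteq\sup\Big\{s:\ 7\int_3^\infty e^{s/r-G_t(1/r)}\,\omega(r/3)\,\frac{dr}r\le1\Big\},
\qquad\omega\doteq\sqrt\phi\,e^{-\phi}.
\end{equation}

\begin{theorem}[All $q$ at once]\label{thm:adapt}
Let $a_q\doteq1+(2\kappa_q)^{-1/(2-q)}$ for $q<2$, and $a_2\doteq2$. If $7I_{1/2}(\phi)\le\alpha$, then $\mathcal M_t$ is valid. For all data, all $t$ and all $q\in(1,2]$,
\begin{equation}\label{eq:adapt}
\mathcal M_t\le b_q(V_{q,t},L)+(p+1)a_qL,\qquad L=\phi(V_{q,t}\vee a_q).
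\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:adapt}.\end{proof}

A concrete choice, for any $\eta\in(0,1]$, is
\begin{equation}\label{eq:phi}
\phi=\phi_0+\tfrac12\log(2\phi_0),\qquad
\phi_0(v)=\log\frac7{\eta\alpha}+\log(e+\log v)+(1+\eta)\log\log(e+\log v).
\end{equation}
Indeed $\phi\le2\phi_0$ gives $\omega\le e^{-\phi_0}$, and $\int_1^\infty e^{-\phi_0}\,dv/v=\alpha/7$.

\paragraph{Known Moment}
The factor $\sqrt\phi$ above is the usual cost of Laplace's method in one dimension. It can be reduced when $q<2$ is known.

\begin{theorem}[One $q$]\label{thm:known}
For $q\in(1,2)$ there are finite constants $A_q,C_q$, depending only on $q$, such that for every level function, with $L_t=\phi(V_{q,t}\vee e)$,
\[
\Pr\big(\exists t:\ S_t>b_q(V_{q,t},L_t)+A_qL_t\big)\le C_q\,I_{\gamma_q}(\phi).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:known}.\end{proof}

The idea is as follows. Let $\ell=\sup_{\lambda\ge0}(\lambda S_t-\kappa_q\lambda^qV_{q,t})$ be the log wealth that $V_{q,t}$ certifies for the best bet in hindsight. We look for a potential close to $\ell^{-\gamma}e^\ell$. The supermartingale inequality for this potential has room to spare unless the next residual is near $x_q/\lambda$. At that one size, the inequality reduces to $\gamma\ge\gamma_q$.

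\paragraph{Lower Bounds}
The same calculation identifies the worst process, which keeps resetting its jump size to $x_q/\lambda$. Against an adaptive boundary we use a different process. It holds its jump size fixed during each trial, and the value of $q$ is selected in hindsight.

\begin{theorem}[Converses]\label{thm:lower}
Let $m\in(0,1]$ and let $Q\subset(1,2)$ be compact. Suppose that either (a) $Q=\{q\}$ and $I_{\gamma_q}(\phi)=\infty$, or (b) $Q$ has positive measure and $I_{1/2}(\phi)=\infty$. Then there is a non-negative process with $\mu_t\equiv m$ such that, whatever the predictor, almost surely
\[
S_t>b_q\big(V_{q,t},\phi(V_{q,t})\big)
\]
holds for pairs $(t,q)\in\mathbb N\times Q$ with $V_{q,t}$ arbitrarily large.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Computational Considerations}

\paragraph{Retaining the Largest Residuals}
Evaluating $G_t$ exactly requires the whole history. Instead, keep a set $\mathcal H_t$ of residuals in a heap of capacity
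\[
K_t\doteq\big\lceil\phi(V_{2,t}\vee1)^2\big\rceil .
\]
Insert each new residual. If the capacity is exceeded, remove the smallest one and add its square to a running total. Define $\widetilde{\mathcal M}_t$ by \eqref{eq:mix} with $G_t$ replaced by
\[
\widetilde G_t(\lambda)\doteq\sum_{i\in\mathcal H_t}g(\lambda Z_i)+\frac{\lambda^2}{2(1-\lambda)}\sum_{i\le t,\ i\notin\mathcal H_t}Z_i^2 .
\]

\begin{theorem}[Small summary]\label{thm:sketch}
Suppose $7I_{1/2}(\phi)\le\alpha$ and $v/\phi(v)^2$ is nondecreasing, as is the case for \eqref{eq:phi}. Then $\widetilde{\mathcal M}_t$ is valid. For every $q\in(1,2]$ it satisfies the bound \eqref{eq:adapt} whenever $V_{q,t}$ exceeds a constant depending only on $q$ and $\phi$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sketch}.\end{proof}

An update takes $O(\log(1+K_t))$ operations. A query is a monotone search in $s$ over a one-dimensional integral whose integrand costs $O(K_t)$ operations. If the conditional means are bounded, then $X_t\le t^2$ eventually, by the Markov inequality and the Borel--Cantelli lemma. With \eqref{eq:phi} this gives $K_t=O((\log\log t)^2)$ almost surely. The storage bound in \cite[Theorem 3]{mineiro} is logarithmic in $\max_{i\le t}X_i$, hence of order $\log t$ for Pareto data.

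\section{Examples}

The table evaluates the constants of Theorem~\ref{thm:main} from their formulas. The last two columns give the value that the coefficient of $\log\log\log v$ must exceed.

\begin{center}
\begin{tabular}{ccccc}
\toprule
$q$&$x_q$&leading constant $b_q(1,1)$&known $q$&unknown $q$\\
\midrule
2&0&1.414&1.500&1.5\\
1.629&1&0.944&1.397&1.5\\
1.394&3&0.529&1.317&1.5\\
1.196&10&0.181&1.232&1.5\\
\bottomrule
\end{tabular}
\end{center}

In the off-policy application of \cite{mineiro}, $X_t$ is an importance weight $W_t$ times a reward in $[0,1]$. Suppose $\sum_{i\le t}W_i^q=O(t)$ for some unknown $q\in(1,2]$. Then $V_{q,t}=O(t)$, and Theorem~\ref{thm:sketch} with \eqref{eq:phi} places the lower endpoint at most $O((t^{-1}\log\log t)^{1-1/q})$ below the sample mean. The corresponding guarantee of \cite[Corollary 1]{mineiro}, for the exact mixture, is $O((t^{-1}\log t)^{1-1/\tilde q})$ with $\tilde q\le q$.

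\section{Discussion}

Theorem~\ref{thm:main} settles the asymptotic size of boundaries expressed through $V_{q,t}$. One mixture is optimal among all adaptive procedures, while knowledge of $q$ permits a strictly smaller boundary. Some condition on the size of $Q$ is needed in part (ii): the test in part (i) does not depend on $\alpha$, so a union bound adapts to countably many $q$ at no asymptotic cost.

The optimality is over the class of adapted processes, and a particular i.i.d.\ law may allow a smaller boundary. The constants of Theorem~\ref{thm:known} come from a compactness argument and have not been evaluated, so Theorems~\ref{thm:adapt} and~\ref{thm:sketch} are the versions ready for use. We have run no simulations and make no claim to beat DDRM at moderate sample sizes.

\appendix

\section{Heavy Tailed Results}

When $q$ is fixed we drop it from $\kappa_q,\gamma_q,\rho_q,b_q,a_q,V_{q,t}$ and from $\ell_q$ below. The letter $C$ denotes a positive finite constant that may change between occurrences. It depends only on $q$, except in Appendix~\ref{app:lower}, where it depends only on $Q$ and $m$.

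\subsection{Preliminaries}\label{app:prelim}

For $x>-1$,
\begin{equation}\label{eq:grep}
g(x)=x^2\int_0^1\frac{u\,du}{1+ux}.
\end{equation}
For $x>0$ put $\mathfrak q(x)=xg'(x)/g(x)$. Then $1/\mathfrak q(x)=\int_0^1u(1+x)/(1+ux)\,du$ has a strictly positive derivative and increases from $1/2$ to $1$. Hence $q\mapsto x_q=\mathfrak q^{-1}(q)$ is a diffeomorphism of $(1,2)$ onto $(0,\infty)$.

Let $q<2$. The function $g(x)/x^q$ has logarithmic derivative $(\mathfrak q(x)-q)/x$, so it has a unique, nondegenerate maximum at $x_q$. Since $\kappa=g(x_q)/x_q^2<1/2$, its maximum value is $c_q\doteq\kappa x_q^{2-q}$. Therefore
\begin{equation}\label{eq:d}
d(x)\doteq c_qx^q-g(x)\ge0\qquad(x\ge0),
\end{equation}
with equality only at $0$ and $x_q$, and
\[
0<d''(x_q)=\frac{q-1}{1+x_q}-\frac1{(1+x_q)^2}.
\]
This last inequality says that $\gamma_q<1/2$.

For $s\in\mathbb R$ and $v>0$ define
\[
\ell_q(s,v)\doteq\sup_{\lambda\ge0}(\lambda s-\kappa\lambda^qv)=\frac1p\,s_+^p\,(q\kappa v)^{1-p}.
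\]
For $L>0$, $\ell(s,v)>L$ is equivalent to $s>b(v,L)$. When $s>0$, the maximizer $\lambda=\lambda(s,v)$ satisfies
\begin{equation}\label{eq:rel}
\lambda s=p\ell,\qquad\kappa\lambda^qv=(p-1)\ell,
\end{equation}
and the partial derivatives of $\ell$ are
\begin{equation}\label{eq:der}
\ell_s=\lambda,\quad\ell_v=-\kappa\lambda^q,\quad
\ell_{ss}=\frac{\lambda^2}{q\ell},\quad
\ell_{sv}=-\frac{\kappa\lambda^{q+1}}\ell,\quad
\ell_{vv}=\frac{q\kappa^2\lambda^{2q}}\ell .
\end{equation}
For a jump $y\ge0$ write $\ell^+\doteq\ell(s+y,v+x_q^{2-q}y^q)$. The supremum formula gives
\begin{equation}\label{eq:k}
\ell^+\le\ell+k,\qquad k\doteq\sup_{x\ge0}(x-c_qx^q)<\infty.
\end{equation}
The next lemma drives both directions of the test for a known $q$.

\begin{lemma}[One jump]\label{lem:jump}
Let $q<2$, $s>0$, $x=\lambda(s,v)y$ and $F_B(\ell)\doteq\ell^{-\gamma}e^{\ell+B/\ell}$. Uniformly for bounded $x$, as $\ell\to\infty$,
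\begin{equation}\label{eq:inc}
\ell^+-\ell=x-c_qx^q+O(1/\ell).
\end{equation}
There are $B>0$ and $\ell_0\ge1$, depending only on $q$, such that for $\ell\ge\ell_0$,
\begin{align}
F_B(\ell^+)&\le F_B(\ell)+xF_B'(\ell)&&\text{if }0\le x\le2e^k,\label{eq:super}\\
F_{-B}(\ell^+)&\ge F_{-B}(\ell)+xF_{-B}'(\ell)+\ell^{-2}F_{-B}(\ell)&&\text{if }x=x_q.\label{eq:sub}
\end{align}
\end{lemma}

\begin{proof}
Put $\epsilon=1/\ell$ and $w=c_qx^q$. By \eqref{eq:rel}, $\ell^+=\ell e^\Delta$ with
\[
\Delta=p\log\Big(1+\frac{\epsilon x}p\Big)-(p-1)\log\Big(1+\frac{\epsilon w}{p-1}\Big).
\]
Expanding, and using $(x-w)^2-x^2/p+w^2/(p-1)=(x-qw)^2/q$, we get
\[
\ell^+-\ell=\frac{e^\Delta-1}\epsilon=x-w+\epsilon\,\frac{(x-qw)^2}{2q}+O(\epsilon^2).
\]
This proves \eqref{eq:inc}. For real $B$ and small $\epsilon$ let
\begin{align*}
D_B&\doteq\log\frac{F_B(\ell)+xF_B'(\ell)}{F_B(\ell^+)}\\
&=\log\big(1+x(1-\gamma\epsilon-B\epsilon^2)\big)-\frac{e^\Delta-1}\epsilon+\gamma\Delta-B\epsilon(e^{-\Delta}-1).
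\end{align*}
As a function of three free variables $(x,w,\epsilon)$, this extends analytically across $\epsilon=0$. Uniformly for bounded $x$,
\begin{equation}\label{eq:D}
D_B=d(x)+\epsilon d_1(x)+\epsilon^2\big(d_2(x)+Bh(x)\big)+O_B(\epsilon^3),
\end{equation}
where $d_2$ is continuous and independent of $B$, and
\[
h(x)=\frac{x^2}{1+x}-w,\qquad d_1(x)=\gamma h(x)-\frac{(x-qw)^2}{2q}.
\]
At $x=x_q$ we have $qw=x_q^2/(1+x_q)$. Hence, by the definition of $\gamma$,
\[
h(x_q)=\frac{x_q^2}{p(1+x_q)}>0,\qquad
d_1(x_q)=\frac{x_q^2}{1+x_q}\Big(\frac\gamma p-\frac1{2q(1+x_q)}\Big)=0.
\]

Choose a neighborhood of $x_q$ on which $d\ge(x-x_q)^2/C$, $|d_1|\le C|x-x_q|$ and $h\ge1/C$. Completing the square gives $d+\epsilon d_1\ge-C\epsilon^2$ there. Fix $B$ large. By \eqref{eq:D}, for all small $\epsilon$ we have $D_B\ge0$ on this neighborhood and $D_{-B}\le-\epsilon^2$ at $x_q$. Since $F_{-B}'\ge0$, the latter implies \eqref{eq:sub}.

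Near $x=0$, expansion in $(x,w)$ gives
\[
D_B=(1-\gamma\epsilon-B\epsilon^2)w+O_B(x^2+w^2)
\]
uniformly for small $\epsilon$. Because $w=c_qx^q$ with $q<2$, this is non-negative for $x$ in a fixed interval $[0,x_0]$. On the rest of $[0,2e^k]$, $d$ is bounded away from zero, and \eqref{eq:D} gives $D_B\ge0$ for small $\epsilon$. This proves \eqref{eq:super}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

Evaluated at $s=S_t$, the left side of the inequality in \eqref{eq:mix} is a non-negative supermartingale with initial value $7I_{1/2}(\phi)\le\alpha$. If $S_t>\mathcal M_t$, it exceeds $1$. Ville's inequality gives validity.

For $u>0$, $r=u+a$ and $y\ge-1$, we claim that
\begin{equation}\label{eq:growth}
r\,g(y/r)\le\kappa u^{1-q}\rho(y).
\end{equation}
If $q<2$ and $y>x_q$, this follows from \eqref{eq:d} and $r\ge u$. Otherwise $\rho(y)=y^2$, and \eqref{eq:grep} gives
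\begin{equation}\label{eq:quad}
r\,g(y/r)\le\frac{y^2}{2(r-1)}\le\frac12\,u^{1-q}(a-1)^{q-2}y^2=\kappa u^{1-q}y^2.
\end{equation}

Write $V=V_t$ and set
\begin{equation}\label{eq:u0}
u_0=\max\big\{a,\ ((q-1)\kappa V/L)^{1/q}\big\},\qquad s_0=pLu_0+aL.
\end{equation}
Then $\kappa V\le(p-1)Lu_0^q$, $u_0\le V\vee a$ and $s_0\le b(V,L)+(p+1)aL$. Consider $r=a+\xi u_0$ with $1\le\xi\le1+L^{-1/2}$. Summing \eqref{eq:growth},
\[
\frac{s_0}r-G_t(1/r)\ge L-\frac{Lu_0}r\big[\xi+(p-1)\xi^{1-q}-p\big]\ge L-L(\xi-1)^2\ge L-1.
\]
Here we used that the bracket and its derivative vanish at $\xi=1$, while its second derivative is $q\xi^{-q-1}\le2$.

Since $a\ge2$, these $r$ lie in $[4,3u_0]$. The function $\omega$ is nonincreasing, so $\omega(r/3)\ge\sqrt Le^{-L}$. Their $dr/r$ measure is at least $\log(1+L^{-1/2}/2)\ge L^{-1/2}\log(3/2)$. At $s=s_0$ the left side of the inequality in \eqref{eq:mix} is therefore at least $7e^{-1}\log(3/2)>1$. Thus $\mathcal M_t\le s_0$. \qed

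\subsection{Proof of Theorem~\ref{thm:known}}\label{app:known}

Take $B,\ell_0$ from Lemma~\ref{lem:jump}. Choose $\ell_1\ge\ell_0+1$ such that $F_B$ is convex with $1/2\le F_B'/F_B\le1$ on $[\ell_1-1,\infty)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ below $\ell_1-1$ and to $1$ above $\ell_1$. Define
\[
\Psi(\ell)=F_B(\ell_1)+\int_{\ell_1}^\ell\chi(u)F_B'(u)\,du,\qquad\Phi(s,v)=\Psi(\ell(s,v)).
\]
The function $\Psi$ is positive, nondecreasing, convex, constant near $0$, and equal to $F_B$ on $[\ell_1,\infty)$. Hence $\Phi$ is smooth, convex and nondecreasing in $s$, and nonincreasing in $v$.

\begin{lemma}[Tangent inequality]\label{lem:tangent}
For all sufficiently large $A$, if $L\ge1$, $v\ge AL$, $\ell(s,v)\le2L$ and $y\ge-1$, then
\[
\Phi(s+y,v+\rho(y))\le\Phi(s,v)+y\Phi_s(s,v)+C\min\{1,\rho(y)/v\}.
\]
\end{lemma}

\begin{proof}
Take $A\ge1\vee x_q^q$. By \eqref{eq:inc}, choose $\ell_2\ge2\ell_1$ such that $\ell>\ell_2$ and $0\le x\le2e^k$ imply $\ell^+\ge\ell_1$.

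\emph{Case 1: $\ell\le\ell_2$.} Put $z=s/v^{1/q}$, $u=y/v^{1/q}\ge-1$ and $H=\Phi(\cdot,1)$, so that $\Phi(s,v)=H(z)$. Here $z$ is bounded above, and $H$ is constant on the negative half-line. For $|u|\le1$, Taylor's theorem therefore gives
\[
\Phi(s+y,v+\rho(y))\le H(z+u)\le\Phi(s,v)+y\Phi_s(s,v)+Cu^2.
\]
We have $u^2\le1$. Also $u^2\le\rho(y)/v$ if $y\le x_q$, and $u^2\le u^q\le C\rho(y)/v$ otherwise. This proves the claim for $|u|\le1$. If $u>1$, then $y>x_q$ and $\rho(y)/v\ge x_q^{2-q}$. By \eqref{eq:k} the left side is at most $\Psi(\ell_2+k)$, which the last term covers.

\emph{Case 2: $\ell>\ell_2$ and $y>x_q$.} With $x=\lambda y$ we have $y\Phi_s=xF_B'(\ell)$. If $x\le2e^k$, use \eqref{eq:super}. Otherwise \eqref{eq:k} gives
\[
\Psi(\ell^+)\le F_B(\ell+k)\le e^kF_B(\ell)\le xF_B'(\ell).
\]

\emph{Case 3: $\ell>\ell_2$ and $y\le x_q$.} It suffices to show that $\zeta(y)=\Phi(s+y,v+y^2)$ is concave on $[-1,x_q]$, because $\zeta'(0)=\Phi_s(s,v)$. By \eqref{eq:rel}, $\lambda^q\le C/A$ and $s\ge1/\lambda$. Also $v\ge A$. As $A\to\infty$, the relative changes of both arguments along the curve thus tend to zero uniformly. For large $A$, every point of the curve has $\ell\ge\ell_1$ and $\lambda^q\le C/A$. At such a point $\Psi/2\le\Psi'\le\Psi$ and $\Psi''\le C\Psi$, so \eqref{eq:der} yields
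\[
\zeta''=\Phi_{ss}+4y\Phi_{sv}+4y^2\Phi_{vv}+2\Phi_v\le\Psi\cdot(C\lambda^2-\kappa\lambda^q).
\]
This is negative for large $A$, since $q<2$.
\end{proof}

Fix such an $A$, large enough also that $b(v,2L)\ge b(v,L)+1$ whenever $L\ge1$ and $v\ge A$. Fix $L,T\ge1$, put $\bar V_t=V_t+AL$, and let $\tau$ be the first time at which $\ell(S_t,\bar V_t)\ge L$ or $V_t>e^T$.

On $\{t\le\tau\}$ write $(s,v)=(S_{t-1},\bar V_{t-1})$ and $\nu=\E_{t-1}[Z_t]\ge-1$. Then $\ell(s-\nu,v)\le2L$ and $S_t=s-\nu+Z_t$. Put $\xi_t=\min\{1,\rho(Z_t)/\bar V_{t-1}\}$. Apply Lemma~\ref{lem:tangent} at $(s-\nu,v)$, and then convexity in the first argument:
\begin{align*}
\E_{t-1}\Phi(S_t,\bar V_t)&\le\Phi(s-\nu,v)+\nu\Phi_s(s-\nu,v)+C\,\E_{t-1}\xi_t\\
&\le\Phi(s,v)+C\,\E_{t-1}\xi_t.
\end{align*}
For $t<\tau$ use $\xi_t\le2\log(\bar V_t/\bar V_{t-1})$, and bound the final term by $1$. This gives $\sum_{t\le\tau}\xi_t\le1+2\log(1+e^T)$. Hence $\E\Phi(S_{\tau\wedge n},\bar V_{\tau\wedge n})\le CT$ for all $n$. Since $\Psi(L)\ge L^{-\gamma}e^L/C$, Markov's inequality and $n\to\infty$ give
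\begin{equation}\label{eq:block}
\Pr\big(\exists t:\ V_t\le e^T,\ S_t\ge b(V_t+AL,L)\big)\le CTL^\gamma e^{-L}.
\end{equation}

By subadditivity of $v^{1/q}$, $b(V_t+AL,L)\le b(V_t,L)+A_qL$ with $A_q=b(A,1)$. A crossing in Theorem~\ref{thm:known} with $\log(V_t\vee e)\in[2^j,2^{j+1}]$ therefore implies the event in \eqref{eq:block} for $T=2^{j+1}$ and $L=\phi(e^{2^j})$. The function $J(u)=\phi(e^u)^\gamma e^{-\phi(e^u)}$ is nonincreasing, so the total probability is at most
\[
C\sum_{j\ge0}2^{j+1}J(2^j)\le4C\int_0^\infty J(u)\,du=4C\,I_\gamma(\phi).\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

At each step we choose a predictable size $y_t\ge1$. We set $X_t=y_t$ with conditional probability $m/y_t$, which we call a jump, and $X_t=0$ otherwise. Thus $\mu_t=m$. Define
\[
R_t=mt+\sum_{i\le t}X_i,\qquad U_{q,t}=x_q^{2-q}\sum_{i\le t}X_i^q.
\]
For every predictor,
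\begin{equation}\label{eq:RU}
|S_t|\le R_t,\qquad U_{q,t}\le x_q^{2-q}R_t^q,\qquad V_{q,t}\le U_{q,t}+t.
\end{equation}
Let $\beta=\gamma_q$ in case (a) and $\beta=1/2$ in case (b).

\begin{lemma}[One trial]\label{lem:trial}
There are $L_0\ge1$, $\delta>0$ and $C$ with the following property. Given any history up to a time $t$, any $L\ge L_0$ and any $r\ge R_t\vee2^L$, the process can be continued to an almost surely finite stopping time $t'$ such that, conditionally on the history:
\begin{enumerate}
\item[(T1)] $\E(R_{t'}/r)^\delta\le C$.
\item[(T2)] With probability at least $L^\beta e^{-L}/C$ the trial succeeds, meaning that it contains a jump of size $r$ and $\ell_q(S_{t'},U_{q,t'})\ge L$ for some $q\in Q$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof in case (a)]
Write $\ell$ for $\ell(S,U_q)$ at the current time. By \eqref{eq:inc}, a jump with $x=x_q$ increases $\ell$ by $\log(1+x_q)+O(1/\ell)$. Since $\sqrt{1+x_q}<1+x_q/2$, we may choose $\delta\in(0,1)$ and enlarge $\ell_0$ so that $\ell_0\ge x_q$ and, for such a jump from $\ell\ge\ell_0$,
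\begin{equation}\label{eq:half}
\ell^+>\ell,\qquad e^{\delta+(\ell^+-\ell)/2}\le1+x_q/2-\delta.
\end{equation}

\emph{First phase.} Use size $r$ for at most $\lfloor r/m\rfloor$ steps, stopping at the $n$-th jump, where $n$ is a constant. If fewer than $n$ jumps occur, end the trial. Otherwise \eqref{eq:RU} gives
\[
(n-2)r\le S\le(n+1)r,\qquad nx_q^{2-q}r^q\le U_q\le(n+1)x_q^{2-q}r^q.
\]
So $\ell$ is of order $n$, uniformly in $r$. Fix $n$ large enough that $\ell\in[\ell_0+2,\bar\ell]$ for a constant $\bar\ell$, and take $L_0>\bar\ell$. The binomial number of jumps in $\lfloor r/m\rfloor$ steps converges in law to a Poisson variable of mean $1$ as $r\to\infty$. For large $L_0$, the first phase thus reaches $n$ jumps with probability at least $1/C$.

\emph{Second phase.} Continue as long as $\ell_0+1\le\ell<L$. At the state $(S,U_q)=(s,v)$ put
\[
\ell'=\ell(s-m,v),\qquad\lambda=\lambda(s-m,v),\qquad y=x_q/\lambda .
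\]
Since $v\ge x_q^{2-q}r^q$, \eqref{eq:rel} gives $\lambda\le\lambda(s,v)\le CL2^{-L}$. Increasing $L_0$ therefore makes $L^2\lambda(s,v)$ as small as we wish. In particular $y\ge1$ and $\ell'\ge\ell(s,v)-1\ge\ell_0$. The next value of $\ell$ is $\ell'$ if there is no jump. With probability $m\lambda/x_q$ it is instead the value $\ell^+$ of Lemma~\ref{lem:jump}, taken at $(s-m,v)$ with $x=x_q$.

For $F=F_{-B}$ and for $F(\ell)=e^{\ell/2}$, Taylor's theorem and \eqref{eq:der} give
\begin{equation}\label{eq:taylor}
F(\ell(s,v))=F(\ell')+m\lambda F'(\ell')+O(\lambda^2F(\ell')).
\end{equation}
Here $s-m=p\ell'/\lambda\ge1$, so $\lambda(\cdot,v)$ varies by a bounded factor on $[s-m,s]$. By \eqref{eq:sub} and \eqref{eq:taylor}, the conditional drift of $F_{-B}(\ell)$ is at least
\[
F_{-B}(\ell')\Big(\frac{m\lambda}{x_qL^2}-C\lambda^2\Big)\ge0.
\]
Let $N$ count the jumps in this phase. By \eqref{eq:half} and \eqref{eq:taylor}, the conditional drift of $e^{\ell/2+\delta N}$ is at most
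\[
e^{\ell'/2+\delta N}\Big(-\frac{m\lambda\delta}{x_q}+C\lambda^2\Big)\le0.
\]

The second inequality shows that the total number of jumps satisfies $\E e^{\delta N}\le e^{\bar\ell/2}$. In particular it is finite. After the last jump $S$ falls by $m$ at each step, so the phase ends. At exit, $\ell$ lies in $[\ell_0,\ell_0+1)$ or, by \eqref{eq:k}, in $[L,L+k]$. Optional stopping for the bounded submartingale $F_{-B}(\ell)$ shows that the upper exit has probability at least
\[
\frac{F_{-B}(\ell_0+2)-F_{-B}(\ell_0+1)}{F_{-B}(L+k)}\ge\frac{L^\gamma e^{-L}}C.
\]
This proves (T2).

Let $\Sigma$ be the value of $S$ at the start of the second phase plus all its jumps so far. Each size satisfies $y=x_q(s-m)/(p\ell')\le s\le\Sigma$. Hence $\Sigma\le2^N(n+1)r$. As $S$ stays positive, the accumulated drift in this phase is at most $\Sigma$. Thus $R_{t'}\le C2^Nr$, which also holds with $N=0$ if the trial ends in the first phase. Now (T1) follows from the bound on $\E e^{\delta N}$.
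\end{proof}

\begin{proof}[Proof in case (b)]
The set $\mathcal X=\{x_q:q\in Q\}$ is compact and has positive measure. Let $x_->0$ and $x_+$ be its extreme points. Use size $r$ throughout the trial, with $L_0$ so large that $r\ge2(1+x_+)$. After $i$ steps let $N$ be the number of jumps, and put
\[
\psi_i(x)=\sum_{j=1}^i\log\Big(1+\frac{x(X_{t+j}-m)}r\Big),\qquad
M_i=\frac1{|\mathcal X|}\int_{\mathcal X}e^{\psi_i(x)}\,dx.
\]
Then $M_i$ is a positive martingale with $M_0=1$. End the trial when $M_i\le1/2$ or $M_i\ge\Theta\doteq K_0e^L/\sqrt L$, where the constant $K_0\ge1$ is chosen below.

To bound the duration, imagine the draws continued indefinitely. For $u\ge1$ let $i=\lceil ur/m\rceil$ and $\sigma=mi/r\in[u,u+1]$. By Chebyshev's inequality, $N\le(1+\eta)\sigma$ with probability at least $1-1/(\eta^2u)$. On that event, for $x\in\mathcal X$,
\[
\psi_i(x)\le N\log(1+x)-(i-N)\frac{xm}r
\le x\sigma\Big[(1+\eta)\Big(\frac{\log(1+x_-)}{x_-}+\frac mr\Big)-1\Big].
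\]
For a small fixed $\eta>0$ and large $L_0$, this is at most $-\sigma/C$. When $u$ is large, the trial has therefore ended by step $i$ on this event, with $R_{t'}\le Cur$. So $t'$ is finite and $\Pr(R_{t'}/r>Cu)\le C/u$. This gives (T1) with $\delta=1/2$.

The stopped martingale is at most $(1+x_+)\Theta$. By optional stopping, the upper exit has probability at least $1/(2(1+x_+)\Theta)$. It remains to show that this exit is a success. Write $\psi=\psi_i$ at the exit and $\vartheta=1-m/r\ge1/2$. From $\Theta\le M_i\le(1+x_+)^N$ we get $N\ge L/C$. In particular there was a jump, and on $[x_-,x_+]$,
\[
\psi''\le-N\vartheta^2/(1+x_+)^2\le-L/C.
\]
Split $\mathcal X$ at the maximizer of $\psi$ on $[x_-,x_+]$. On either side, let $x'$ be the point of $\mathcal X$ nearest that maximizer. Then $\psi(x)\le\psi(x')-L(x-x')^2/C$ for all $x\in\mathcal X$ on that side. Integrating gives
\[
\Theta\le M_i\le CL^{-1/2}\exp\big(\max_{\mathcal X}\psi\big),
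\]
with $C$ independent of $K_0$. For a large fixed $K_0$, some $q\in Q$ therefore has $\psi(x_q)\ge L+1+2x_+$.

Put $\lambda=x_q/r$. By \eqref{eq:grep}, $g(\vartheta x_q)\ge\vartheta^2g(x_q)$. Also $g(x_q)=\kappa_q\lambda^qx_q^{2-q}r^q$. Hence
\[
\psi(x_q)\le\lambda(S_{t'}-S_t)-Ng(\vartheta x_q)
\le\lambda(S_{t'}-S_t)-\kappa_q\lambda^q\vartheta^2(U_{q,t'}-U_{q,t}).
\]
By \eqref{eq:RU}, $\lambda|S_t|\le x_+$ and $\kappa_q\lambda^qU_{q,t}\le g(x_q)\le x_+$. It follows that $\ell_q(S_{t'},\vartheta^2U_{q,t'})\ge L+1$. Since $r\ge2^L$ and $p$ is bounded on $Q$, for large $L_0$ we obtain
\[
\ell_q(S_{t'},U_{q,t'})\ge\vartheta^{2(p-1)}(L+1)\ge L.\qedhere
\]
\end{proof}

\paragraph{Repeating the Trial}
Run trials consecutively, with trial $j$ ending at time $t_j$. Use the scales $r_1=2^{L_0+1}$ and $r_{j+1}=\max\{2r_j,R_{t_j}\}$. Then $r_j\ge2^{L_0+j}$, so trial $j$ may use any level in $[L_0,L_0+j]$. By (T1), the conditional expectation of $(r_{j+1}/r_j)^\delta$ is at most $C$. The Markov inequality and the Borel--Cantelli lemma give a constant $K>0$, independent of the choice of levels, such that almost surely, for all large $j$,
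\[
r_{j+1}\le e^{Kj},\qquad r_{j+1}/r_j\le j^{2/\delta}.
\]
By \eqref{eq:RU}, eventually $V_{q,t_j}\le e^{3Kj}$ for all $q\in Q$.

For $j\ge1$ put $L_j=L_0\vee(\phi(e^{3Kj})+1)$, and run trial $j$ at level $\min\{L_j,L_0+j\}$. The function $L^\beta e^{-L}$ decreases on $[1,\infty)$, so $I_\beta(\phi)=\infty$ implies $\sum_jL_j^\beta e^{-L_j}=\infty$. The terms with $L_j>L_0+j$ have a finite sum. By (T2) and L\'evy's conditional Borel--Cantelli lemma, infinitely many trials with $L_j\le L_0+j$ succeed.

Consider such a trial with $j$ large, and its value $q$. It contains a jump of size $r_j$, so
\[
\frac{t_j}{U_{q,t_j}}\le\frac{Cr_{j+1}}{r_j^q}\le Cj^{2/\delta}2^{-(\min Q-1)j}=o(1/L_j).
\]
Using \eqref{eq:RU} once more,
\[
\ell_q(S_{t_j},V_{q,t_j})\ge L_j\Big(1+\frac{t_j}{U_{q,t_j}}\Big)^{1-p}>L_j-1\ge\phi(V_{q,t_j}).
\]
This is the required crossing. Finally $V_{q,t_j}\ge\rho_q(r_j-1)\to\infty$, uniformly over $q\in Q$. \qed

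\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The inequality $\gamma_q<1/2$ for $q<2$ was shown in Appendix~\ref{app:prelim}.

\emph{Sufficiency.} Suppose $I_\beta(\phi)<\infty$, where $\beta$ is $\gamma_q$ or $1/2$ as appropriate. Then $\phi(v)\to\infty$. For $M\ge1$ put
\[
\tilde\phi(v)=M\vee\min\{\phi(v)-1,\log v\}.
\]
This is a level function. The integral $I_\beta(\tilde\phi)$ is finite, and it tends to zero as $M\to\infty$ by dominated convergence. Take $M$ large and apply Theorem~\ref{thm:known} to $\tilde\phi$ for a single $q<2$, or Theorem~\ref{thm:adapt} in the other cases. We obtain a valid boundary that is at most $b_q(v,\tilde\phi(v))+C\tilde\phi(v)$ for large $v=V_{q,t}$. For large $v$ we have $\tilde\phi(v)\le\min\{\phi(v)-1,\log v\}$, and so
\[
b_q(v,\phi(v))-b_q(v,\tilde\phi(v))\ge b_q(v,\tilde\phi(v)+1)-b_q(v,\tilde\phi(v))\ge\frac1C\Big(\frac v{1+\log v}\Big)^{1/q}.
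\]
This eventually exceeds any fixed multiple of $\tilde\phi(v)$, which proves \eqref{eq:attain}.

\emph{Necessity in (i).} For $q<2$, Theorem~\ref{thm:lower}(a) shows that if $I_{\gamma_q}(\phi)=\infty$, any boundary satisfying \eqref{eq:attain} is crossed with probability one.

For $q=2$ we use the theorem of Erd\H{o}s \cite{erdos}: if $f$ is positive and nondecreasing and $\sum_nn^{-1}f(n)e^{-f(n)^2/2}=\infty$, then simple symmetric random walk exceeds $\sqrt nf(n)$ infinitely often, almost surely. Take i.i.d.\ fair Bernoulli observations and $\hat X_t=1/2$. Then $2S_t$ is such a walk and $V_{2,t}=t/4$. The choice $f(n)=\sqrt{2\phi(1\vee(n/4))}$ gives the claim.

\emph{Necessity in (ii).} Suppose one valid boundary attains $\phi$ on $Q$. Let $Q_n$ be the set of $q\in[1+1/n,2-1/n]$ for which \eqref{eq:attain} holds for all $t$ and all data with $V_{q,t}>n$. For fixed data, both $V_{q,t}$ and the right side of \eqref{eq:attain} are continuous in $q$. Hence $Q_n$ is compact. These sets cover $Q\setminus\{2\}$, so one of them has positive measure. If $I_{1/2}(\phi)=\infty$, Theorem~\ref{thm:lower}(b) applied to that set contradicts validity.

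All the processes used for necessity have $\mu_t\le1$. \qed

\section{Computational Considerations}\label{app:sketch}

\subsection{Proof of Theorem~\ref{thm:sketch}}

By \eqref{eq:grep}, $\widetilde G_t\ge G_t$ on every path. Hence $\widetilde{\mathcal M}_t\ge\mathcal M_t$, which gives validity.

For the width, the proof of Theorem~\ref{thm:adapt} applies unchanged provided every removed residual $y$ satisfies
\begin{equation}\label{eq:need}
\frac{y^2}{2(r-1)}\le\kappa u^{1-q}\rho(y)\qquad\text{for }r=u+a,\ u\ge u_0,
\end{equation}
with $u_0$ as in \eqref{eq:u0}. When $\rho(y)=y^2$ this is part of \eqref{eq:quad}. So let $q<2$ and $y>x_q$. Since $r-1\ge u$, \eqref{eq:need} holds if $(y/(x_qu))^{2-q}\le2\kappa$, and hence if $y\le x_qu_0/(a-1)$. Now $\rho(y)=x_q^2(y/x_q)^q$ and $u_0^q\ge(q-1)\kappa V_{q,t}/L$. It therefore suffices that
\begin{equation}\label{eq:small}
\rho(y)\le\delta_q\frac{V_{q,t}}L,\qquad\delta_q\doteq\frac{(q-1)\kappa x_q^2}{(a-1)^q}.
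\end{equation}
Suppose $y$ was removed at time $t'\le t$. At that time $K_{t'}$ other residuals were at least $y$. Using $V_{q,t'}\le V_{2,t'}$ and the monotonicity of $v/\phi(v\vee1)^2$,
\[
\rho(y)\le\frac{V_{q,t'}}{K_{t'}}\le\frac{V_{q,t'}}{\phi(V_{q,t'}\vee1)^2}\le\frac{V_{q,t}}{\phi(V_{q,t}\vee1)^2}.
\]
This gives \eqref{eq:small} as soon as $V_{q,t}\ge a$ and $\phi(V_{q,t})\ge1/\delta_q$. Both conditions hold for large $V_{q,t}$, because $\phi\to\infty$.

It remains to check the monotonicity assumption for \eqref{eq:phi}. There $\phi_0\ge1+\log7>2.9$ and $v\phi_0'(v)\le3/e$. Hence $v\phi'(v)\le(3/e)(1+1/5.8)<1.3<\phi(v)/2$, and $v/\phi(v)^2$ is increasing. \qed

\end{document}
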